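# The Square-Root Horizon: Credit Assignment Beyond Signal Decay in Multi-Stage Operations and Deep Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixing process with $H$ stages, the effect of the first step on the outcome is exponentially small. This has been taken to mean that $n$ trajectories can evaluate only the last $O(\log n)$ steps unless intermediate steps are labeled. We show that the reach is of order $\sqrt n$, and that almost all of it is available without step labels. The process is arbitrary up to a small random perturbation of its transition kernels. First, a Square-Root Law: $O(H^2)$ fully inspected trajectories determine the effect to any fixed relative accuracy, and on a broad class of processes $o(H^2)$ trajectories cannot determine its sign. Second, Uniform Stability: arbitrary errors of size $o(1/(H\log H))$ in every kernel change the effect by a factor $1+o(1)$. Third, Attribution Without Step Labels: for every $\zeta>0$, $O(H^{2+\zeta})$ trajectories suffice when each stage emits only one noisy bit of unknown meaning, and only $O(1)$ of them need an outcome label. Fourth, an Optimization Barrier: finding an exactly optimal policy can still require exponentially many samples, even after perturbation and with full inspection.

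## 1. Introduction

A plant can run its first operation in two ways, and a hundred further operations separate that choice from the final test. Which way is better? A language model can open a long derivation in two ways, and only its last line is graded. Which opening should be reinforced? In both cases the learner has a record of what happened along the way. It lacks a judgment of whether any intermediate event was good.

Emadi (2026) studied such questions for Markov processes whose stages blur the distinction between states. The divergence between outcome distributions then shrinks by a factor $\eta<1$ per stage. Tests based on $n$ outcomes therefore have a *critical horizon* of about $\log n/\log(1/\eta)$ stages. That paper concludes that step-level labels are necessary beyond this horizon, and that a critic which collapses to a constant there is behaving optimally.

The bound on outcome distributions is correct, but it does not cover a learner who uses the rest of the trajectory. The effect of an early step is a product of many local factors, each of moderate size. One can measure the factors and multiply them, without ever measuring the tiny product directly.

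The obstacle is cancellation. The factors are matrices with entries of both signs, and the effect can be exponentially smaller than the product of their norms. An exponentially small error in one factor can then reverse the answer (Example 2). Without step labels, the factors are not even observed.

We overcome both obstacles for processes whose kernels carry a small independent perturbation. At each stage, the disturbance arriving from the first step meets the value vector propagated back from the outcome. The stage is delicate when these two vectors are nearly orthogonal. Among $H$ stages, the closest approach to orthogonality is typically of order $1/H$, and resolving it takes $H^2$ samples. This picture explains why the contraction rate does not enter the exponent.

**Summary of contributions.** With the number of states and the perturbation size fixed, we prove the following.

- **Square-Root Law** (Section 3). Under full inspection the critical horizon is $\Theta(\sqrt n)$, with no logarithmic factors. The lower bound allows adaptive restarts. It holds even for processes in which every kernel is well conditioned.
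- **Uniform Stability** (Section 4.1). With high probability, the effect is stable in relative terms under all polynomially small errors at once, including errors that depend on the process.
- **Attribution Without Step Labels** (Section 4.2). One uncalibrated noisy bit per stage and a constant number of outcome labels give a horizon of $n^{1/2-o(1)}$. Perfect inspection of every stage cannot improve the exponent.
- **Optimization Barrier** (Section 5). For exact policy optimization a logarithmic horizon returns, and perturbation does not remove it.

### 1.1 Literature Review

The closest statistical work compares temporal difference learning with Monte Carlo estimation. Cheikhi and Russo (2023) bound the asymptotic absolute error of advantage estimates through a trajectory crossing time. Cheng and Weare (2024) obtain polynomial relative asymptotic variance for rare-event values under nonnegative rewards. Li (2026) observes that bootstrapping turns a product of survival probabilities into a sum. These two relative-accuracy results concern positive quantities and observed states. Our target is an exponentially small *difference* of two probabilities of order one, and our guarantees hold at finite sample sizes and with hidden states. Wang et al. (2026) obtain gains from intermediate states under an assumption that locally most likely transitions compose to the globally most likely one. Jia et al. (2025) compare outcome and process supervision in terms of additive suboptimality, which does not resolve effects of the size considered here.

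Our hidden-state estimator has the observable-operator form of Jaeger (2000) and Hsu et al. (2012). The latter prove additive error bounds under rank conditions, and Bhaskara et al. (2019) give a smoothed analysis of parameter recovery for stationary hidden Markov models. Inferring long-range structure from short-range statistics is also a principle of phylogenetics (Erdős et al. 1999).

The perturbation model is the smoothed analysis of Spielman and Teng (2004), in the bounded-density form of Beier and Vöcking (2006). The idea that a random factor prevents cancellation between its neighbors comes from Ledrappier and Young (1991), Froyland et al. (2015), and the gluing lemma of Atnip et al. (2023). Theorem 3 applies this idea to every term of a perturbation expansion. Our lower bound draws on the two-copy method of noise sensitivity (Benjamini et al. 1999) and on fractional-moment contraction of angles (Le Page 1982). Section 5 uses iterated tent maps, as Telgarsky (2016) does for depth separation. Christ and Yannakakis (2022) prove smoothed lower bounds for the running time of policy iteration, whereas ours concerns samples and all algorithms.

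### 1.2 Paper Organization

Section 2 sets up the model. Sections 3 and 4 treat observed and hidden states, respectively. Section 5 identifies two settings where exponential cost remains, and Section 6 concludes. Proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1 Multi-Stage Processes and Credit

Let $Z_0,\dots,Z_H$ be a Markov chain of abstract states in $\{1,\dots,k\}$, where $k\ge2$ and $H\ge 2k$. The initial state is uniform, and the kernels $K_0,\dots,K_{H-1}$ are unknown. The outcome is $R=g(Z_H)$ for a fixed nonconstant $g$ with values in $\{0,1\}$. The value vector at stage $t$ is $V_t=K_t\cdots K_{H-1}g$.

**Definition 1 (Credit).** The *credit* of the first step is $A=V_0(1)-V_0(2)$.

The rows $K_0(1,\cdot)$ and $K_0(2,\cdot)$ are two ways of performing the step, and the sign of $A$ says which is better. An interior step is treated by starting the clock there. The *critical horizon* is the largest depth at which $n$ trajectories identify this sign with probability at least $3/4$.

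### 2.2 Supervision Models

Under *endpoint observation*, each trajectory reveals only $(Z_0,R)$. Under *full inspection*, it reveals $Z_0,\dots,Z_H$, and $g$ is known. The third regime lies between these two.

**Definition 2 (Outcome Supervision with Raw Readings).** Each trajectory reveals $Z_0$ and readings $X_1,\dots,X_{H-1}\in[-1,1]$. Given the state sequence, the readings are independent, and $X_t$ is drawn from a fixed channel applied to $Z_t$. The means $f_t(z)=\mathbb E[X_t\mid Z_t=z]$ satisfy $\max f_t-\min f_t\ge\gamma$ for some $\gamma\in(0,1]$. The channels are unknown. The outcome is revealed for the first $m$ of the $n$ trajectories.

A reading may be a single bit, however large $k$ is. Its meaning may change from stage to stage, and the learner is not told which of its values is favorable.

### 2.3 Smoothed Processes

**Assumption 1 (Smoothed Contractive Dynamics).** The kernels are drawn independently, once, before data are collected. All their entries are at least $p>0$. The first $k-1$ columns of each kernel have a joint density bounded by $D$.

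Probabilities refer to both the kernels and the data. The kernels need not be identically distributed. The entry bound is the diversity condition of Emadi (2026), and it gives $\eta\le 1-kp$. Each kernel shrinks the range of a vector by the factor $1-kp$, so
$$|A|\le\max V_0-\min V_0\le(1-kp)^H .$$

**Example 1 (Perturbing an Arbitrary Process).** Take any kernels with entries at least $p+k\sigma$. Add independent uniform noise on $[-\sigma,\sigma]$ to the first $k-1$ entries of each row, and adjust the last entry to preserve the row sum. Assumption 1 holds.

Only differences between values matter, so we remove constants. Put $r=k-1$, and let $B$ be a $k\times r$ matrix whose columns form an orthonormal basis of the zero-sum vectors. Let $e_z$ denote a coordinate row vector. Define
$$M_t=B^\top K_tB,\qquad M_{[s,t)}=M_s\cdots M_{t-1},\qquad v_t=B^\top V_t,\qquad u=(e_1-e_2)B,\qquad x_t=uM_{[0,t)} .$$
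Since $K_t\mathbf 1=\mathbf 1$, we have $B^\top K_t=M_tB^\top$. Hence
$$v_t=M_{[t,H)}v_H,\qquad A=x_tv_t\quad\text{for every }t. \tag{1}$$
Also $M_{[s,t)}=B^\top K_s\cdots K_{t-1}B$, so its Frobenius norm is at most $\sqrt k$. Unmarked norms are Euclidean or operator norms.

Each $M_t$ has a bounded density on a bounded set. It is therefore almost surely invertible, and there is $\Lambda=\Lambda(k,D)\ge1$ such that
$$\mathbb P(|xM_ty|\le s)\le\Lambda s\qquad\text{for all unit }x,y\text{ and all }s>0. \tag{2}$$
In Example 1 we may take $\Lambda=k/\sigma$. Indeed, $xM_ty=aK_tb$ for zero-sum unit vectors $a,b$. The noise in entry $(z,j)$ has coefficient $a_z(b_j-b_k)$, and one of these coefficients has magnitude at least $1/k$.

## 3. The Square-Root Law: How Far Credit Can Be Traced

We first give the learner the abstract states. *Proofs appear in Appendix A.*

### 3.1 Quadratically Many Trajectories Suffice

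Let $N=\lceil np/2\rceil$. Let $\hat K_t(z,\cdot)$ be the empirical distribution of the first $N$ observed transitions from state $z$ at stage $t$. If fewer are observed, use any distribution. Define $\hat M_t$, $\hat v_t$ and $\hat A$ from these kernels. This is batch temporal difference learning with equal row counts.

**Theorem 1 (Relative Accuracy).** *Under Assumption 1 and full inspection, for every $\epsilon\in(0,1]$:*

1. ***Credit:***
$$\mathbb P\big(|\hat A-A|>\epsilon|A|\big)\le\frac{13\Lambda H}{\epsilon\sqrt N}+kHe^{-np/8}.$$
2. ***All stages at once:***
$$\mathbb P\big(\|\hat v_t-v_t\|>\epsilon\|v_t\|\text{ for some }t\ge1\big)\le\frac{52\sqrt k\,\Lambda^2H}{\epsilon\sqrt N}+kHe^{-np/8}.$$

In Example 1, Part 1 gives failure probability $\delta$ with $n=O\big(k^2H^2/(p\sigma^2\epsilon^2\delta^2)\big)$. Even an inverse-polynomial perturbation therefore gives polynomial sample complexity. Part 2 bears on critic collapse. The true value function is nearly constant at early stages, yet its small variation across states can be learned.

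### 3.2 Quadratically Many Trajectories Are Necessary

Every kernel can be written as $K=\mathbf 1\nu+BMB^\top$, where $\nu$ is the average of its rows. Call a law of kernels *isotropic* if $M$ is independent of $\nu$, and $UMU'$ has the law of $M$ for all orthogonal $U,U'$.

**Theorem 2 (Matching Lower Bound).** *Let $k\ge3$ and let Assumption 1 hold. Suppose the law of each $K_t$ is a mixture that gives weight $q>0$ to one fixed isotropic law. Consider any learner who knows these laws and $g$, and who observes at most $n$ transitions from each state at each stage, chosen adaptively. Then*
$$\mathbb P(\text{the learner outputs }\operatorname{sgn}A)\le\frac12+C\Big(\frac{n+H}{H^2}\Big)^{1/12},$$
*where $C$ depends only on $k,p,q$ and the isotropic law.*

The mixture condition holds whenever the densities are bounded below on a fixed neighborhood of the uniform kernel. One example is a kernel drawn uniformly from those with entries at least $p<1/k$. The condition also allows isotropic laws under which all singular values of $M_t$ lie in $[a,2a]$ for a small $a>0$. Thus the lower bound does not rely on nearly singular stages.

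**Corollary 1 (Critical Horizon).** *Under the conditions of Theorem 2, the critical horizon with full inspection is $\Theta(\sqrt n)$.*

Endpoint observation remains exponentially costly in this model. If the first stage is isotropic, replacing $M_0$ by $-M_0$ preserves the law of the process and reverses $A$. It changes each $V_0(z)\in[p,1-p]$ by at most $2(1-kp)^H$. By Pinsker's inequality, finding the sign from endpoints takes $\Omega((1-kp)^{-2H})$ samples.

## 4. From Full Inspection to Outcome Supervision

With hidden states, local estimates are biased, dependent, and occasionally very poor. We need a stability result that makes no distributional assumption about the errors. *Proofs appear in Appendix B.*

### 4.1 Uniform Stability

Assign a deterministic tolerance $h_I\ge0$ to each nonempty integer interval $I\subseteq[0,H)$. Call a number *admissible* if it equals
$$u\,\tilde M_{I_1}\cdots\tilde M_{I_j}\,v_H$$
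for some partition of $[0,H)$ into consecutive intervals $I_1,\dots,I_j$ and some matrices with $\|\tilde M_{I_i}-M_{I_i}\|\le h_{I_i}$. The partition and the matrices may depend on the whole process.

**Theorem 3 (Uniform Stability).** *Under Assumption 1, let $\alpha\in(0,1)$ and $b=\Lambda^\alpha/(1-\alpha)$. For every $\epsilon>0$, outside an event of probability at most*
$$\epsilon^{-\alpha}\Big[\exp\Big(\sum_I b^{|I|}h_I^\alpha\Big)-1\Big],$$
*every admissible $\tilde A$ satisfies $|\tilde A-A|\le\epsilon|A|$.*

For example, give tolerance $h$ to single stages and zero to longer intervals, and take $\alpha=1-1/\log H$. If $h=o(1/(H\log H))$, then with probability tending to one every admissible number is $(1+o(1))A$. A telescoping argument gives only an absolute error bound, which is far larger than $A$ itself.

### 4.2 Attribution Without Step Labels

Set $X_0=\mathbf 1\{Z_0=1\}-\mathbf 1\{Z_0=2\}$ and $X_H=R$. For the realized kernels, write $c(s,t)=\operatorname{Cov}(X_s,X_t)$. Then $A=k\,c(0,H)$. We reconstruct this covariance from covariances at short distances.

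A *cut* is an integer $t$ with $r\le t\le H-r$. Its past and future windows are
$$\mathcal I_t=\{t-r,\dots,t-1\},\qquad \mathcal J_t=\{t,\dots,t+r-1\}.$$
For cuts $t\le t'$, let $\Gamma_{t,t'}$ be the $r\times r$ matrix $c(\mathcal I_t,\mathcal J_{t'})$, and put $\Gamma_t=\Gamma_{t,t}$. Hats denote empirical covariances. Those involving $R$ use only the $m$ labeled trajectories.

**Definition 3 (Relay Estimator).** Given $\tau>0$, retain the cuts $t_1<\dots<t_j$ at which $\sigma_{\min}(\hat\Gamma_t)\ge2\tau$. If $r$ or $H-r$ is not retained, output zero. Otherwise output
$$\hat A=k\;\hat c(0,\mathcal J_{t_1})\,\Big[\prod_{i=1}^{j-1}\hat\Gamma_{t_i}^{-1}\hat\Gamma_{t_i,t_{i+1}}\Big]\,\hat\Gamma_{t_j}^{-1}\,\hat c(\mathcal I_{t_j},H), \tag{3}$$
with the product ordered from left to right.

The retained cuts act as checkpoints selected from the data. They are the places where nearby readings carry enough information about the state.

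**Theorem 4 (Attribution Without Step Labels).** *Fix $\zeta,\epsilon,\delta\in(0,1)$. There are constants $C_*,\tau_0>0$, depending only on $k,p,D,\gamma,\zeta,\epsilon,\delta$, with the following property. Under Assumption 1 and Definition 2, if*
$$n\ge C_*H^{2+\zeta}\qquad\text{and}\qquad m\ge C_*,$$
*then the relay estimator with $\tau=\tau_0H^{-\zeta/24}$ satisfies $\mathbb P(|\hat A-A|\le\epsilon|A|)\ge1-\delta$.*

The theorem imposes no rank condition on the channels and no lower bound on the singular values of the kernels. Readings can be simulated from fully inspected trajectories, so Theorem 2 applies here too. The exponent $2$ is therefore optimal.

The outcome labels enter only the last factor of (3). They calibrate the readings near the end of the process, and unlabeled trajectories carry that calibration back to the start.

## 5. Where the Exponential Barrier Remains

Some exclusion of exceptional processes is necessary for Theorem 1.

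**Example 2 (Worst-Case Cancellation).** Let $k=3$ and $g=(1,0,0)^\top$, and let $B$ have columns $(0,-1,1)^\top/\sqrt2$ and $(2,-1,-1)^\top/\sqrt6$. Take $K_t=\frac13\mathbf 1\mathbf 1^\top+BM_tB^\top$ with $M_t=\operatorname{diag}(1/4,1/8)$, except that $M_{H-1}$ has upper-right entry $\pm2^{-H}$. All transition probabilities are at least $1/12$, and (1) gives $A=8^{-H}(1\pm4/\sqrt3)$. The two credits have opposite signs, while the two trajectory laws have Kullback–Leibler divergence $O(4^{-H})$. Full inspection therefore needs $\Omega(4^H)$ trajectories.

Perturbation destroys this example. It does not destroy the corresponding difficulty for optimization.

**Theorem 5 (Optimization Barrier).** *There are a three-state, two-action decision process with terminal reward and a constant $\sigma_0>0$ with the following property. Perturb every row at every stage as in Example 1, with $0<\sigma\le\sigma_0$. A learner who observes at most $n$ transitions from each row at each stage outputs an optimal policy with probability at most*
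$$\frac{3(n+1)^2}{2\sigma}\;1.4^{-(H-1)}.$$

*The proof appears in Appendix C.* In this same process, Theorem 1 evaluates any fixed deterministic Markov policy with $O(H^2)$ trajectories. The maximum in the Bellman equation makes the difference. It folds the space of normalized values, which allows errors to expand at every stage.

## 6. Conclusion

**The core insight.** Contraction determines how small the effect of an early step is. Once trajectories are used, the cost of learning that effect is governed by cancellation. For smoothed processes the cost is quadratic in depth.

**Implications for supervision design.** In this model, step labels do not change the exponent of the critical horizon. Weak, uninterpreted readings achieve the same exponent as perfect inspection. The number of outcome labels need not grow with depth at all.

**Limitations and future directions.** The effects we estimate are exponentially small, so acting on any one of them gains little in absolute terms. The perturbations must be independent across stages. Conditional independence of readings is stronger than lumpability, and it may fail for features of a token history. The constant in Theorem 4 grows rapidly with $k$ and $1/\zeta$. We leave open whether its factor $H^\zeta$ can be replaced by a power of $\log H$.

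---

# Electronic Companion

## Appendix A. Proofs for Section 3 (Square-Root Law)

### Proof of Theorem 1

For each pair $(t,z)$, draw an independent stack of successors from $K_t(z,\cdot)$. Generate the trajectories by consuming these stacks in order. Each pair is visited with probability at least $p$ per trajectory. By a Chernoff bound, all pairs are visited at least $N$ times, except with probability $kHe^{-np/8}$. It therefore suffices to analyze the estimator built from the first $N$ entries of every stack. For that estimator, the pairs $(K_t,\hat K_t)$ are independent across stages.

**Part 1: Credit.** Put $Y_t=x_t\hat v_t$, so that $Y_H=A$ and $Y_0=\hat A$. Let $y_t=\hat v_{t+1}/\|\hat v_{t+1}\|$, using a fixed unit vector if $\hat v_{t+1}=0$. Define
$$\xi_t=\frac{|x_tM_ty_t|}{\|x_t\|},\qquad \rho_t=\frac{x_t(\hat M_t-M_t)y_t}{x_tM_ty_t}.$$
Then $Y_t=(1+\rho_t)Y_{t+1}$. The pair $(x_t,y_t)$ is independent of $K_t$, so (2) gives, for every $s>0$,
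$$\mathbb P(\xi_t\le s)\le\Lambda s,\qquad \mathbb E\big[\xi_t^{-2}\mathbf 1\{\xi_t>s\}\big]\le\int_0^{s^{-2}}\Lambda w^{-1/2}\,dw=\frac{2\Lambda}{s}.$$

Condition on all kernels and on the stacks of stages after $t$. This fixes $\xi_t$. The numerator of $\rho_t$ is
$$\sum_z(x_tB^\top)_z\,(\hat K_t-K_t)(z,\cdot)\,By_t .$$
Its summands are independent and centered, and the entries of $By_t$ lie in $[-1,1]$. Its variance is thus at most $\|x_t\|^2/N$. Hence $\rho_t$ has conditional mean zero and conditional variance at most $1/(N\xi_t^2)$.

The variables $\rho'_t=\rho_t\mathbf 1\{\xi_t>s\}$, taken in decreasing order of $t$, are therefore martingale differences with
$$\sum_t\mathbb E(\rho_t')^2\le \Sigma:=\frac{2\Lambda H}{sN}.$$
Apply a union bound, Doob's inequality and Markov's inequality. Outside an event of probability at most $\Lambda Hs+16\Sigma/\epsilon^2+4\Sigma/\epsilon$, we have
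$$\rho'_t=\rho_t\text{ for all }t,\qquad \max_t\Big|\sum_{i\ge t}\rho_i\Big|\le\frac\epsilon4,\qquad \sum_t\rho_t^2\le\frac\epsilon4 .$$
In that case $|\rho_t|\le1/2$, so $|\log(1+\rho_t)-\rho_t|\le\rho_t^2$. It follows that $|\log(Y_t/A)|\le\epsilon/2$ for all $t$. Taking $s=\sqrt{40}/(\epsilon\sqrt N)$ gives
$$\mathbb P\Big(\max_t|Y_t-A|>\epsilon|A|\Big)\le\frac{13\Lambda H}{\epsilon\sqrt N}. \tag{4}$$
The case $t=0$ is Part 1.

**Part 2: All stages.** Let $T$ be the largest $t\ge1$ with $\|\hat v_t-v_t\|>\epsilon\|v_t\|$, if one exists. The event $\{T=t\}$ depends only on stages $t$ and later. Condition on those stages and on $x_{t-1}$. By (2) for $M_{t-1}$, with probability at least $1/2$,
$$|Y_t-A|=|x_{t-1}M_{t-1}(\hat v_t-v_t)|>\frac{\epsilon\|x_{t-1}\|\|v_t\|}{2\Lambda}\ge\frac{\epsilon|A|}{2\Lambda\sqrt k}.$$
So the probability that $T$ exists is at most twice the bound (4) at accuracy $\epsilon/(2\Lambda\sqrt k)$. ∎

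### Proof of Theorem 2

For nonzero $v,v'\in\mathbb R^r$, let $\angle(v,v')\in[0,\pi]$ be their angle. Put
$$\kappa(v,v')=1-\tfrac2\pi\angle(v,v')=\mathbb E_x[\operatorname{sgn}(xv)\operatorname{sgn}(xv')],$$
where $x$ is a uniform unit row vector.

**Lemma 1 (Angles Under an Invariant Map).** *Let $r\ge2$. Let $W$ be an almost surely invertible random matrix such that $WU$ has the law of $W$ for every orthogonal $U$. There is $\varrho\le1$ such that, for all nonzero $v,v'$,*
$$\mathbb E\,\kappa(Wv,Wv')=\kappa(v,v'),\qquad \mathbb E\sqrt{\sin\angle(Wv,Wv')}\le\varrho\sqrt{\sin\angle(v,v')}.$$
*If $W$ has a density, we may take $\varrho<1$.*

*Proof.* The direction of $xW$ is uniform, which gives the identity. For the inequality, we may assume that $v,v'$ are unit vectors spanning a plane. Let $a$ be the factor by which $W$ multiplies areas in this plane, and put $J_v=a/\|Wv\|^2$. Then
$$\sin\angle(Wv,Wv')=\sqrt{J_vJ_{v'}}\,\sin\angle(v,v').$$
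As $v$ moves around the unit circle of the plane at unit speed, $Wv/\|Wv\|$ moves once around a great circle at speed $J_v$. So $J_v$ averages to one over the circle. By invariance, the law of $J_v$ depends on neither $v$ nor the plane, and hence $\mathbb EJ_v=1$. Cauchy–Schwarz gives
$$\mathbb E(J_vJ_{v'})^{1/4}\le\mathbb E\sqrt{J_v}=:\varrho\le1 .$$
Equality $\varrho=1$ requires $a^2=\|Wv\|^4$ almost surely. This is a nontrivial polynomial equation in $W$, so it fails when $W$ has a density. ∎

**Step 1: Reduction to hidden signs.** Reveal to the learner the set $\mathcal T$ of stages drawn from the isotropic component, all kernels outside $\mathcal T$, and all $\nu_t$. We condition on this information. Except with probability $e^{-qH/8}$, which the stated bound absorbs, $|\mathcal T|\ge qH/2$. The revealed matrices $M_t$ are almost surely invertible.

Put $h=\sqrt{p/(2k(n+H))}$. For $t\in\mathcal T$, generate
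$$M_t=e^{\omega_thG_t/2}\,W_t$$
from three independent ingredients:

- $W_t$ has the isotropic matrix law, which has a density by Assumption 1;
- $G_t$ generates unit-speed rotation in a uniformly random oriented plane;
- $\omega_t$ is a fair sign.

By invariance, $M_t$ has the correct law. Reveal $W_t$ and $G_t$. Also give the learner a table of $n$ successors for each state at each stage, from which any permitted experiment can be simulated.

The two remaining candidates for $K_t$ almost surely have entries at least $p$. They differ by at most $h\sqrt k$ in Frobenius norm. Bounding Kullback–Leibler divergence by $\chi^2$ row by row, the two laws $P_\pm$ of the stage-$t$ table have divergence at most $nh^2k/p\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So we can write $P_\pm=\frac12P_0+\frac12P'_\pm$.

Choose the component by an independent fair coin, and reveal the coin. When it selects $P'_\pm$, reveal $\omega_t$ as well. Let $\mathcal G$ denote everything revealed other than the tables. Given $\mathcal G$, the unrevealed signs are independent and fair, and the tables are independent of them.

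Form a second process by resampling the unrevealed signs, and mark its quantities with primes. The learner's success probability is at most
$$\tfrac12+\tfrac12\,\mathbb E\big|\mathbb E[\operatorname{sgn}A\mid\mathcal G]\big|\le\tfrac12+\tfrac12\sqrt Q,\qquad Q:=\mathbb E[\operatorname{sgn}A\,\operatorname{sgn}A']. \tag{5}$$

**Step 2: The two value vectors stay nearly collinear.** For $t\in\mathcal T\cup\{H\}$, define
$$Q_t=\mathbb E\,\kappa(v_t,v_t'),\qquad S_t=\mathbb E\sqrt{\sin\angle(v_t,v_t')} .$$
Then $Q_H=1$ and $S_H=0$.

For $t\in\mathcal T$, the law of $(v_t,v_t')$ is invariant under a common orthogonal map $U$. This is because $(UG_tU^\top,UW_t)$ has the law of $(G_t,W_t)$. At the first stage of $\mathcal T$, the vector $x_t$ is fixed and nonzero. Hence $Q=Q_{\min\mathcal T}$.

Fix $t\in\mathcal T$, and let $t^+$ be the next element of $\mathcal T\cup\{H\}$. Put $w=W_tv_{t+1}$ and $w'=W_tv'_{t+1}$. We claim that
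$$\mathbb E\,\kappa(w,w')=Q_{t^+},\qquad \mathbb E\sqrt{\sin\angle(w,w')}\le\varrho\,S_{t^+}, \tag{6}$$
where $\varrho<1$ is the constant of Lemma 1 for $W_t$. If $t^+=H$, then $w=w'$ and the claim is immediate. Otherwise, invariance lets us replace the fixed matrix $M_{[t+1,t^+)}$ by $M_{[t+1,t^+)}U$, with $U$ an independent Haar orthogonal matrix. Applying Lemma 1 to this matrix and then to $W_t$ proves (6).

The rotations at stage $t$ change the angle by at most $h$, so $S_t\le\varrho S_{t^+}+\sqrt h$. By induction,
$$S_t\le\sqrt h/(1-\varrho). \tag{7}$$

**Step 3: Their relative orientation is gradually lost.** Write $G=G_t$, which is independent of $(w,w')$, and define
$$\mathcal E(s)=2\,\mathbb E\big[\kappa(w,w')-\kappa(w,e^{sG}w')\big].$$
The signs $\omega_t,\omega'_t$ differ with probability $1/4$, and $G$ has the law of $-G$. Therefore
$$Q_t=Q_{t^+}-\mathcal E(h)/8. \tag{8}$$

Let $\mathcal H$ consist of $W_t$ and the revealed information at later stages. The vectors $w,w'$ are independent and identically distributed given $\mathcal H$. With $\Psi(x)=\mathbb E[\operatorname{sgn}(xw)\mid\mathcal H]$ and $x$ an independent uniform unit vector, we obtain
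$$Q_{t^+}=\mathbb E\,\Psi(x)^2\ge0,\qquad \mathcal E(s)=\mathbb E\big(\Psi(x)-\Psi(xe^{sG})\big)^2 .$$
Rotations preserve the law of $x$, so the triangle inequality in $L^2$ gives
$$\mathcal E(jh)\le j^2\,\mathcal E(h)\qquad\text{for every integer }j\ge1. \tag{9}$$

We now bound $\mathcal E(s)$ from below for $0<s\le1$. Put $\theta=\angle(w,w')$ and $d=\min(\theta,\pi-\theta)$. Let $\chi=1$ if $\theta\le\pi/2$, and $\chi=-1$ otherwise. Let $\psi=\angle(w',e^{sG}w')$, so that $\psi\le s$. Then
$$\big|\angle(w,e^{sG}w')-\theta-\chi\psi\big|\le2\min(d,s). \tag{10}$$
For $\chi=1$, this follows from the triangle inequalities $|\angle(w,e^{sG}w')-\psi|\le\theta$ and $|\angle(w,e^{sG}w')-\theta|\le\psi$. For $\chi=-1$, replace $w$ by $-w$.

The mean $\bar\psi$ of $\psi$ over $G$ does not depend on $w'$. Let $\Pi$ be the projection onto the rotation plane. Bounding the angle below by the chord gives
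$$\bar\psi\ge2\sin(s/2)\,\mathbb E\frac{\|\Pi w'\|^2}{\|w'\|^2}=\frac4r\sin(s/2)\ge\frac sr .$$
Moreover $|\chi-\kappa(w,w')|=2d/\pi$, so $\bar\psi\,|\chi-\kappa(w,w')|\le\min(d,s)$. Taking expectations in (10) yields
$$\mathcal E(s)\ge\frac4\pi\Big(\frac sr\,Q_{t^+}-3\,\mathbb E\min(d,s)\Big).$$
Since $\min(d,s)\le\sqrt{(\pi/2)\,s\sin\theta}$, equations (6) and (7) give $\mathbb E\min(d,s)\le C\sqrt{sh}$.

Take $s=jh\le1$ and combine this with (8) and (9). For a constant $C_1$,
$$Q_t-\frac{C_1}{\sqrt j}\le\Big(1-\frac{h}{2\pi rj}\Big)\Big(Q_{t^+}-\frac{C_1}{\sqrt j}\Big).$$

**Step 4: Iteration.** Put $y=h|\mathcal T|$. Iterating over $\mathcal T$ gives
$$Q\le\frac{C_1}{\sqrt j}+e^{-y/(2\pi rj)}\le\frac{C_1}{\sqrt j}+\frac{2\pi rj}{y}.$$
If $y\ge1$, choose $j=\lfloor y^{2/3}\rfloor$. This is allowed because $jh\le yh=h^2|\mathcal T|\le1$. It gives $Q\le Cy^{-1/3}$, a bound that is trivial when $y<1$. Finally, $y^2\ge pq^2H^2/(8k(n+H))$, and (5) completes the proof. ∎

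### Proof of Corollary 1

Apply Theorem 1 with $\epsilon=1/2$. It gives the correct sign with probability at least $3/4$ once $n$ is a sufficiently large multiple of $H^2$. Conversely, $n$ trajectories contain at most $n$ transitions per stage. By Theorem 2, success has probability below $3/4$ once $H$ is a sufficiently large multiple of $\sqrt n$. ∎

## Appendix B. Proofs for Section 4 (Outcome Supervision)

### Proof of Theorem 3

Let $\mathcal S=\{I_1<\dots<I_j\}$ be a nonempty family of disjoint intervals. Let $L_0,\dots,L_j$ be the products of the true matrices before, between and after these intervals. An empty product is the identity. Put
$$w(\mathcal S)=\|uL_0\|\,\|L_1\|\cdots\|L_{j-1}\|\,\|L_jv_H\|,\qquad \Phi=\sum_{\mathcal S}\frac{w(\mathcal S)}{|A|}\prod_{I\in\mathcal S}h_I .$$
In an admissible product, write each $\tilde M_I$ as $M_I$ plus an error and expand. The term with errors exactly on $\mathcal S$ has magnitude at most $w(\mathcal S)\prod_{I\in\mathcal S}h_I$. Thus every admissible $\tilde A$ satisfies $|\tilde A-A|\le\Phi|A|$.

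Fix $\mathcal S$, and condition on all kernels outside its intervals. For each stage $t$ inside them, choose a unit vector $y_t$ as follows.

- At the last stage of $I_i$ with $i<j$, take a top left singular vector of $L_i$.
- At the last stage of $I_j$, take $L_jv_H/\|L_jv_H\|$.
- At any other stage, take a fixed unit vector.

These vectors are determined by the conditioning. Put $\xi_t=|x_tM_ty_t|/\|x_t\|$. In the three cases, respectively,
$$\|x_{t+1}L_i\|\ge\xi_t\|x_t\|\|L_i\|,\qquad |A|=\xi_t\|x_t\|\|L_jv_H\|,\qquad \|x_{t+1}\|\ge\xi_t\|x_t\| .$$
Chaining these relations from left to right gives
$$|A|\ge w(\mathcal S)\prod_{I\in\mathcal S}\prod_{t\in I}\xi_t .$$

If we also condition on the kernels before $t$, then (2) gives $\mathbb P(\xi_t\le s)\le\Lambda s$. The conditional mean of $\xi_t^{-\alpha}$ is therefore at most $\int_0^1(z/\Lambda)^{-\alpha}dz=b$. Integrating out the stages from right to left,
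$$\mathbb E\big(w(\mathcal S)/|A|\big)^\alpha\le\prod_{I\in\mathcal S}b^{|I|}.$$
Since $z\mapsto z^\alpha$ is subadditive,
$$\mathbb E\,\Phi^\alpha\le\sum_{\mathcal S}\prod_{I\in\mathcal S}b^{|I|}h_I^\alpha\le\prod_I\big(1+b^{|I|}h_I^\alpha\big)-1\le\exp\Big(\sum_Ib^{|I|}h_I^\alpha\Big)-1 .$$
Markov's inequality finishes the proof. ∎

### Proof of Theorem 4

In this proof, $C$ denotes constants depending only on $k,p,D,\gamma$. Let $f_0=(e_1-e_2)^\top$ and $f_H=g$. Let $\mu_s$ be the law of $Z_s$, whose entries are at least $p$. Define row and column vectors
$$a_s=\big(\mu_s(z)\,(f_s(z)-\mu_sf_s)\big)_{z}\,B,\qquad o_s=B^\top f_s .$$
The contrast condition gives $p\gamma/2\le\|a_s\|\le2$ and $\gamma/2\le\|o_s\|\le\sqrt k$. Also $a_0=u/k$ and $o_H=v_H$. Conditional independence of the readings gives
$$c(s,t)=a_sM_{[s,t)}o_t\qquad(s<t).$$

For a cut $t$, let $P_t$ have rows $a_sM_{[s,t)}$ for $s\in\mathcal I_t$. Let $F_t$ have columns $M_{[t,s)}o_s$ for $s\in\mathcal J_t$. Both matrices have norm at most $C$, and
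$$\Gamma_{t,t'}=P_tM_{[t,t')}F_{t'},\qquad k\,c(0,\mathcal J_t)=uM_{[0,t)}F_t,\qquad c(\mathcal I_t,H)=P_tM_{[t,H)}v_H. \tag{11}$$

**Lemma 2 (Poor Cuts Are Rare).** *For every cut $t$ and every $\tau>0$,*
$$\mathbb P\big(\sigma_{\min}(\Gamma_t)\le3\tau\;\big|\;K_0,\dots,K_{t-r-1}\big)\le C_0\,\tau^{1/r^2},$$
*where $C_0$ depends only on $k,p,D,\gamma$.*

*Proof.* Given earlier kernels, the pair $(\mu_{s+1}B,M_s)$ is obtained by multiplying $K_sB$ on the left by the matrix with rows $\mu_s$ and $B^\top$. That matrix has determinant $\pm k^{-1/2}$, whatever $\mu_s$ is. Also, $K_sB$ is an invertible affine image of the first $k-1$ columns of $K_s$. Hence the variables
$$(\mu_{s+1}B,\,M_s),\qquad t-r\le s\le t+r-2,$$
have a joint conditional density at most $C$, supported on a bounded set.

Fix the $\mu$ coordinates, with all entries of each $\mu_s$ at least $p$. Then $\det\Gamma_t=\det P_t\det F_t$ is a polynomial of degree at most $r^2$ in the entries of these matrices $M_s$. We consider it on the cube where all entries lie in $[-\sqrt k,\sqrt k]$.

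This polynomial is not uniformly small. Choose orthogonal $M_{t-1},M_{t-2},\dots,M_{t-r}$ in turn so that the rows of $P_t$ are mutually orthogonal. Choose orthogonal $M_t,\dots,M_{t+r-2}$ in turn so that the columns of $F_t$ are mutually orthogonal. At this point of the cube, $|\det\Gamma_t|\ge(p\gamma^2/4)^r$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $f$ is a polynomial of degree at most $d$, $\Omega\subset\mathbb R^{N'}$ is a convex body, and $\Omega'\subseteq\Omega$ has positive measure, then
$$\sup_\Omega|f|\le\big(4N'|\Omega|/|\Omega'|\big)^d\,\sup_{\Omega'}|f| .$$
It shows that the part of the cube where $|\det\Gamma_t|\le s$ has volume at most $Cs^{1/r^2}$. Integrating over the $\mu$ coordinates gives the same bound, up to a constant, for the conditional probability.

Finally, covariances have magnitude at most one, so $\|\Gamma_t\|\le r$. Thus $\sigma_{\min}(\Gamma_t)\le3\tau$ implies $|\det\Gamma_t|\le3\tau r^{r-1}$. ∎

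**Step 1: Good cuts are never far apart.** Set
$$\beta=\zeta/24,\qquad q_0=\lceil r^2/\beta\rceil,\qquad \ell=2rq_0 .$$
Choose $\tau_0\le1$ with $C_0\tau_0^{1/r^2}\le\delta/12$, and recall that $\tau=\tau_0H^{-\beta}$. Call a cut *good* if $\sigma_{\min}(\Gamma_t)>3\tau$.

The matrix $\Gamma_t$ depends only on $K_0,\dots,K_{t+r-2}$. Lemma 2 can therefore be applied successively to cuts spaced $2r$ apart. A given run of $\ell$ consecutive cuts contains no good cut with probability at most
$$(C_0\tau^{1/r^2})^{q_0}\le\delta/(12H).$$
Apply Lemma 2 also to the two end cuts, with $\tau_0$ in place of $\tau$. With probability at least $1-\delta/4$, both of the following hold:

- every run of $\ell$ consecutive cuts contains a good cut;
- $\sigma_{\min}(\Gamma_r)$ and $\sigma_{\min}(\Gamma_{H-r})$ exceed $3\tau_0$.

**Step 2: Sampling error.** Put
$$h=C\sqrt{\log(2H/\delta)/n},\qquad h'=C\sqrt{\log(2/\delta)/m}.$$
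By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ we have
$$|\hat c(s,t)-c(s,t)|\le h/r\quad(s<t<H),\qquad |\hat c(s,H)-c(s,H)|\le h'/r\quad(s\in\mathcal I_{H-r}).$$
Work on this event and the event of Step 1. If $C_*$ is large, then $h\le\tau$. Every good cut is then retained, and every retained cut has $\sigma_{\min}(\Gamma_t)\ge\tau$. In particular, $t_1=r$, $t_j=H-r$, and consecutive retained cuts are at most $\ell$ apart.

**Step 3: The estimate is admissible.** At a retained cut, $F_t^{-1}=\Gamma_t^{-1}P_t$ has norm at most $C/\tau$, and $\|\hat\Gamma_t^{-1}-\Gamma_t^{-1}\|\le h/\tau^2$. At the end cuts these bounds hold with $\tau_0$ in place of $\tau$.

Insert $F_{t_i}^{-1}F_{t_i}$ before each $\hat\Gamma_{t_i}^{-1}$ in (3). By (11), the resulting factors satisfy
$$\big\|k\,\hat c(0,\mathcal J_r)F_r^{-1}-uM_{[0,r)}\big\|\le Ch/\tau,$$
$$\big\|F_{t_i}\hat\Gamma_{t_i}^{-1}\hat\Gamma_{t_i,t_{i+1}}F_{t_{i+1}}^{-1}-M_{[t_i,t_{i+1})}\big\|\le Ch/\tau^3,$$
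$$\big\|F_{H-r}\hat\Gamma_{H-r}^{-1}\,\hat c(\mathcal I_{H-r},H)-M_{[H-r,H)}v_H\big\|\le C(h+h')/\tau_0^2 .$$

Since $\|u\|=\sqrt2$ and $\|v_H\|\ge1/2$, the first and last errors can be realized by rank-one changes of comparable norm to $M_{[0,r)}$ and $M_{[H-r,H)}$. Thus $\hat A$ is admissible for the following deterministic tolerances:

- $h_I=C(h+h')/\tau_0^2$ for $I=[H-r,H)$;
- $h_I=Ch/\tau^3$ for every other interval of length at most $\ell$;
- $h_I=0$ for longer intervals.

**Step 4: Stability.** Apply Theorem 3 with $1/\alpha=1+\zeta/4$. We have
$$\sum_Ib^{|I|}h_I^\alpha\le \ell\,b^\ell\Big(\frac{ChH^{1+3\zeta/8}}{\tau_0^3}\Big)^\alpha+b^r\Big(\frac{C(h+h')}{\tau_0^2}\Big)^\alpha .$$
The bound on $n$ gives
$$hH^{1+3\zeta/8}\le C\,C_*^{-1/2}H^{-\zeta/8}\sqrt{\log(2H/\delta)} .$$
The constants $\ell$, $b$ and $\tau_0$ do not depend on $H$. Together with $m\ge C_*$, this shows that the sum tends to zero as $C_*\to\infty$, uniformly in $H$. Choose $C_*$ so that the exceptional probability in Theorem 3 is at most $\delta/2$. The three failure probabilities add to at most $\delta$. ∎

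## Appendix C. Proofs for Section 5 (Optimization Barrier)

### Proof of Theorem 5

Let $g(z)=\mathbf 1\{z=2\}$ and $\nu=(\frac13,\frac13,\frac13)$. Only state $3$ offers a choice, between actions $+$ and $-$. At every stage, the unperturbed rows are
$$K(1,\cdot)=\nu,\qquad K(2,\cdot)=\nu+\tfrac1{10}(e_2-e_1),\qquad K^\pm(3,\cdot)=\nu+\tfrac1{10}\Big(\pm\tfrac32(e_3-e_1)-(e_2-e_1)\Big).$$
All entries exceed $1/6$, and they remain positive for small $\sigma_0$. Every state is thus reached at every stage, so an optimal policy must choose a maximizing action at every stage.

**Step 1: The normalized recursion expands.** Let $V_t^*$ be the optimal value vector of the perturbed process, and put
$$y_t=\frac{V_t^*(3)-V_t^*(1)}{V_t^*(2)-V_t^*(1)} .$$
At stage $H$ the denominator is $1$ and $y_H=0$. Suppose the denominator is positive at stage $t+1$ and $|y_{t+1}|\le3/2$. Then $V^*_{t+1}$ is a constant plus a positive multiple of $(0,1,y_{t+1})^\top$. The Bellman equation gives
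$$y_t=\max_\pm T_t^\pm(y_{t+1}),\qquad T_t^\pm(y)=\frac{\pm\frac32y-1+l_t^\pm(y)}{1+l_t(y)},$$
where $l_t$ and $l_t^\pm$ are affine functions with coefficients $O(\sigma)$. The optimal actions are those attaining the maximum.

Without perturbation, this is the map $y\mapsto\frac32|y|-1$, which sends $[-\frac32,\frac32]$ into $[-1,\frac54]$. Hence, for a small absolute $\sigma_0$, the following hold on $[-\frac32,\frac32]$:
$$1+l_t>0,\qquad \big|\max_\pm T_t^\pm\big|\le\tfrac32,\qquad \big|(T_t^\pm)'\big|\ge1.4 .$$
The first two properties continue the induction.

**Step 2: Each policy is optimal on a tiny set.** Let $\lambda$ be the noise added to $K_{H-1}(2,2)$, and reveal all other noise variables to the learner. We have
$$y_{H-1}=\frac{-0.1+O(\sigma)}{0.1+\lambda+O(\sigma)},$$
where the $O(\sigma)$ terms do not depend on $\lambda$. For small $\sigma_0$, the derivative in $\lambda$ is at least $1$.

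Suppose one policy is optimal for both $\lambda$ and $\lambda'$. The two recursions then use a common branch at each of the stages $H-2,\dots,0$. Therefore
$$3\ge|y_0-y_0'|\ge1.4^{H-1}|y_{H-1}-y'_{H-1}|\ge1.4^{H-1}|\lambda-\lambda'| .$$
Since $\lambda$ is uniform on $[-\sigma,\sigma]$, any fixed policy is optimal with probability at most $\frac{3}{2\sigma}1.4^{-(H-1)}$.

**Step 3: Counting.** Give the learner $n$ transitions from every row at every stage. Only those from $K_{H-1}(2,\cdot)$ depend on $\lambda$. Their counts form a sufficient statistic with at most $(n+1)^2$ values. A Bayes-optimal learner can be taken to be a deterministic function of these counts, so it outputs one of at most $(n+1)^2$ policies. A union bound with Step 2 proves the theorem. ∎
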